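\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Hardness of Robust Covariance and Hessian Estimation\\ via Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of the least-squares risk can be estimated robustly in polynomial time when the covariates have a few bounded moments. We show that its Hessian, the covariance matrix, cannot, assuming that tensor PCA is subexponentially hard near its information-theoretic threshold. In Huber's $\epsilon$-contamination model, no polynomial-time estimator improves appreciably in operator norm on an estimator that ignores the data. This holds for arbitrarily small $\epsilon$ and any polynomial sample size, even if in every direction all moments up to any fixed order are at most $1+\epsilon$ times their Gaussian values. Exhaustive search achieves error $O(\sqrt\epsilon)$ from a linear number of samples. The same reduction rules out robust preconditioning and robust orthogonal regression. It also rules out polynomial-time covariance estimation at the sub-Gaussian rate for heavy-tailed data with no contamination. Thus bounded moments cannot replace the certifiability assumptions made by efficient covariance estimators.
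\end{abstract}

\section{Introduction}

Prasad, Suggala, Balakrishnan and Ravikumar~\cite{PSBR} obtain robust estimators by running gradient descent on robustly estimated gradients. For linear regression, they require only that the one-dimensional projections of the covariates $x\in\R^p$ have a few bounded moments. The price is a dependence on conditioning. If the covariance matrix $\Sigma$ has condition number $\kappa$, their method tolerates a contamination level of order $1/(\kappa^2\log p)$. They close by asking whether Newton's method could take the place of gradient descent. For least squares, a Newton step calls for a robust estimate of $\Sigma$.

Covariance estimation is a basic problem of robust statistics in its own right, and it is studied in two settings.
\begin{enumerate}
\item[(a)] \textbf{Arbitrary outliers.} An $\epsilon$ fraction of the data is arbitrary. Bounded fourth moments suffice for operator-norm error $O(\sqrt\epsilon)\|\Sigma\|$~\cite{AZ,OR}.
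\item[(b)] \textbf{Heavy tails.} The data are clean, but the guarantee must hold with probability $1-\delta$ for very small $\delta$. With $n$ samples, bounded fourth moments suffice for the sub-Gaussian rate $\|\Sigma\|\sqrt{(p+\log(1/\delta))/n}$~\cite{AZ,OR}; see also~\cite{MZ}.
\end{enumerate}
These estimators search over all directions and are not known to run in polynomial time. Efficient estimators with dimension-free error assume more, typically that the moment bounds have a short sum-of-squares proof~\cite{KSS}. We ask whether bounded moments alone suffice for efficient estimation. Under a well-studied hardness hypothesis, we show that they do not.

\begin{enumerate}
\item \textbf{Reduction.} We turn a three-way tensor into a distribution that can be sampled without knowing whether the tensor has a spike (Theorem~\ref{thm:red}). With no spike, the distribution is isotropic and its moments are nearly Gaussian. With a spike, it is a slight contamination of a distribution that has nearly Gaussian moments and a direction of small variance.
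\item \textbf{Hardness under Contamination.} Suppose it is known that $\kappa^{-1}I\preceq\Sigma\preceq I$. No efficient algorithm does appreciably better than ignoring the data at estimating $\Sigma$, at preconditioning it, or at fitting a hyperplane (Theorem~\ref{thm:huber}).
\item \textbf{Hardness under Heavy Tails.} The same holds without contamination at confidence $1-e^{-O(\epsilon n)}$ (Theorem~\ref{thm:heavy}). In particular, the sub-Gaussian rate is not attainable in polynomial time (Corollary~\ref{cor:subg}).
\end{enumerate}

\subsection{Related Work}

Kothari, Steinhardt and Steurer~\cite{KSS} estimate covariances robustly under certifiable moment bounds, and similar assumptions underlie the regression algorithms of~\cite{KKM,BP}. Diakonikolas, Hopkins, Pensia and Tiegel~\cite{DHPT} proved that every sub-Gaussian distribution is certifiable. Our result shows that no fixed number of moments can replace sub-Gaussianity in their application to covariance estimation. For heavy tails, Cherapanamjeri et al.~\cite{CHKRT} obtain a suboptimal rate under certifiability and identify a barrier for a class of median-of-means algorithms. Ioannou, Pydi and Loh~\cite{IPL} study a robust Newton method. If the Hessian is estimated as a mean vector in $\R^{p^2}$, the error is governed by the covariance of $xx^\top$, which directional moments do not bound independently of $p$.

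The closest lower bounds are due to Hopkins and Li~\cite{HL}, and concern improving on the $\sqrt\epsilon$ rate for the mean. They rule out several certification-based approaches under the small-set expansion hypothesis. For the estimation problem itself they introduce a nonstandard variant of that hypothesis. The difficulty is that an estimator need only succeed when \emph{one} small set of outliers accounts for \emph{all} directions with large moments, and hard instances for certification need not have this property. Our construction has it.

Statistical query and low-degree lower bounds for robust operator-norm covariance estimation and for ill-conditioned regression~\cite{DKS,ABCS} apply to subquadratic sample sizes. Average-case reductions give polynomial sample-size gaps for robust sparse problems~\cite{BB}. Our lower bound holds at every polynomial sample size.

We borrow the idea of passing to many copies of a witness, at subexponential cost, from~\cite{ABDFS,HM}. Barak et al.~\cite{BBHKSZ} used it to prove hardness of approximating the $2\to4$ norm. Our function space is that of Bargmann~\cite{Bargmann}, and the convexity step in Lemma~\ref{lem:rep} follows the K\H{o}v\'ari--S\'os--Tur\'an argument~\cite{KST}.

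\subsection{Outline}

Section~\ref{sec:setup} defines the estimation tasks and the hardness hypothesis. Section~\ref{sec:con} describes the hard distributions, and Section~\ref{sec:prelim} states their properties. Sections~\ref{sec:huber} and~\ref{sec:heavy} give the consequences in the two robustness settings, and Section~\ref{sec:disc} lists open problems. Proofs are in the Appendix.

\section{Background and Problem Setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Algorithms are randomized, use real arithmetic, and may draw Gaussian variables. Throughout, $q\ge2$ is an integer, $0<\epsilon\le1/100$ and $\kappa\ge2$.

\subsection{Distributions with Nearly Gaussian Moments}

\begin{definition}
The class $\cP=\cP_p(q,\epsilon,\kappa)$ consists of the distributions on $\R^p$, symmetric about the origin, whose covariance satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$ and for which
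\begin{equation}\label{eq:mom}
\E\ip{x}{\theta}^{2j}\le(1+\epsilon)\,(2j-1)!!\,(\theta^\top\Sigma\theta)^j
\qquad\text{for all }\theta\in\R^p\text{ and }j\le q.
\end{equation}
\end{definition}

For $q\ge4$, this is stronger than the assumption on the covariates in~\cite[Theorem~2]{PSBR}. In a linear model with parameter $\theta^*$, the least-squares risk has gradient $\Sigma(\theta-\theta^*)$ and Hessian $\Sigma$. Responses cannot help to estimate $\Sigma$ in the worst case, since they may be pure noise, so we omit them.

Gradients are easy to estimate over $\cP$. By Cauchy--Schwarz, $xx^\top\theta$ has covariance at most $6\|\theta\|^2I$. For any fixed $\theta$, robust mean estimation~\cite{DKKLMS} therefore recovers $\Sigma\theta$ to error $O(\sqrt\epsilon)\|\theta\|$ in polynomial time.

\subsection{Three Second-Order Tasks}

Each of the following tasks asks for a slight improvement on an answer that needs no data.

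\paragraph{(H) Hessian estimation.} Output a symmetric $\widehat\Sigma$ with
\[
\|\widehat\Sigma-\Sigma\|\le\tfrac12(1-\kappa^{-1})-\epsilon .
\]
The fixed matrix $\frac12(1+\kappa^{-1})I$ has error at most $\frac12(1-\kappa^{-1})$.

\paragraph{(P) Preconditioning.} Output $A\succ0$ such that $A^{-1/2}\Sigma A^{-1/2}$ has condition number at most $(1-8\sqrt\epsilon)\kappa$. The choice $A=I$ achieves $\kappa$.

\paragraph{(R) Orthogonal regression.} Output $\widehat\Theta\succeq0$ with $\tr\widehat\Theta=1$ and
\[
\E[x^\top\widehat\Theta x]\le(1-8\sqrt\epsilon)\,\kappa\,\lambda_{\min}(\Sigma).
\]
This is a convex risk minimization problem with optimal value $\lambda_{\min}(\Sigma)$, and every feasible point is within a factor $\kappa$ of optimal. For $\widehat\Theta=\theta\theta^\top$, the risk is the mean squared distance to the hyperplane $\theta^\perp$.

\subsection{Robust Estimation}

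In Huber's model we observe $n$ independent samples from $(1-\epsilon)P+\epsilon Q$, where $P\in\cP$ and $Q$ is arbitrary. In the heavy-tailed model we observe samples from $P\in\cP$ and must succeed with probability $1-\delta$. In both models the tasks refer to $P$. The following standard minimum-distance bound~\cite{DL,ZJS} shows that the tasks are statistically easy.

\begin{proposition}\label{prop:stat}
There is a universal constant $C$ such that, in Huber's model with $n\ge C(p+\log(1/\delta))/\epsilon^2$, some estimator satisfies
\[
(1-6\sqrt\epsilon)\,\Sigma\preceq\widehat\Sigma\preceq(1-6\sqrt\epsilon)^{-1}\Sigma
\]
with probability at least $1-\delta$.
\end{proposition}

For every $\kappa$, this gives error $O(\sqrt\epsilon)$ in (H) and a factor $1+O(\sqrt\epsilon)$ in (P) and (R).

\subsection{Tensor PCA}

Let $W\in\R^{d\times d\times d}$ have independent $\cN(0,1)$ entries, and let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Tensor PCA~\cite{MR} is the problem of distinguishing $T=W$ from $T=\beta v^{\otimes3}+W$.

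\begin{hypothesis}\label{hyp}
There is $\gamma\in(0,1/20)$ such that no algorithm running in time $\exp(d^{3/4+\gamma})$ solves tensor PCA with $\beta=d^{1/2+\gamma}$, with both error probabilities at most $1/3$, for all large $d$.
\end{hypothesis}

At this signal strength the best known algorithms take time $\exp(d^{1-4\gamma+o(1)})$~\cite{BGL,WEM}, and low-degree lower bounds match this exponent~\cite{KWB}. Hypothesis~\ref{hyp} is weaker than the usual conjecture that these algorithms are optimal.

Our reduction uses only a deterministic property of the tensor. We describe a tensor by real symmetric $d\times d$ slices $M_1,\dots,M_d$, and write $M(w)=\sum_iw_iM_i$.

\begin{definition}
The tensor $M$ is \emph{$\eta$-null} if $\|M(w)\|\le\eta\|w\|$ for all $w\in\R^d$. It is \emph{$\eta$-planted} if there are unit vectors $u,\psi\in\R^d$ such that $\|M(w)-\ip wu\psi\psi^\top\|\le\eta\|w\|$ for all $w\in\R^d$.
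\end{definition}

\section{Hard Distributions via Gaussian Mixtures}\label{sec:con}

\subsection{Choice of Parameters}

Given $q,\epsilon,\kappa$, set
\begin{equation}\label{eq:par}
\begin{gathered}
L=1+\sqrt{2\log\kappa},\qquad a=\frac1{10q},\qquad b=\frac{900q^3L^2}{\epsilon^2},\qquad \eta=\frac a{6b},\\
B=225L^2e^{b^2/2},\qquad m=\lceil q^2B/\epsilon\rceil .
\end{gathered}
\end{equation}
Let $d\ge\eta^{-4}$ be the fourth power of an integer, and set
\begin{equation}\label{eq:dim}
k=d^{3/4},\qquad r=d^{1/2},\qquad p=2\binom{d+k-1}{k}.
\end{equation}
Then $\log p=O(d^{3/4}\log d)$. Under Hypothesis~\ref{hyp}, time polynomial in $p$ is therefore not enough to solve tensor PCA. With $N\sim\cN(0,1)$, we also define a soft cutoff at $b$ and a normalizing constant:
\[
\omega(\zeta)=\exp\big(-(\zeta^2-b^2)_+\big),\qquad \alpha=\E[\omega(N)^q].
\]

\subsection{Directions as Polynomials}

Let $z\in\mathbb C^d$ have the standard complex Gaussian density $\pi^{-d}e^{-\|z\|^2}$. The homogeneous complex polynomials $f(z_1,\dots,z_d)$ of degree $k$, with $\|f\|^2=\E|f(z)|^2$, form a real Hilbert space of dimension $p$. The monomials $z^{\mathbf j}/\sqrt{\mathbf j!}$ and their multiples by $\sqrt{-1}$ form an orthonormal basis, which identifies this space with $\R^p$.

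Let $\Pi(z)\succeq0$ be the $p\times p$ matrix with $f^\top\Pi(z)f=|f(z)|^2$, so that $\E\Pi(z)=I$. Each unit vector $f\in\R^p$ defines a probability measure $\mu_f$ on $\mathbb C^d$, with density $|f|^2$ relative to the Gaussian.

The tensor enters through one step of power iteration, followed by clipping:
\[
X_i(z)=\frac{z^*M_iz-\tr M_i}{\eta k}\quad(1\le i\le d),\qquad
y(z)=aX(z)\,\mathbf 1\{\|X(z)\|\le20d^{1/4}\}.
\]
For $s\in\R^d$ and a unit vector $f$, define
\begin{equation}\label{eq:Sig}
\Sigma_s=\E_z\Big[e^{\ip s{y(z)}-\|y(z)\|^2/2}\,\Pi(z)\Big],\qquad
\rho_f(s)=f^\top\Sigma_sf=\E_{\mu_f}\,e^{\ip sy-\|y\|^2/2}.
\end{equation}
Thus $\rho_f$ is the density, relative to $\cN(0,I_d)$, of $y(z)$ plus independent standard Gaussian noise when $z\sim\mu_f$. In particular, $\E\Sigma_s=I$ for $s\sim\cN(0,I_d)$.

\subsection{The Observed and the Clean Distribution}

The observed distribution $D_M$ is the output law of Algorithm~\ref{alg}.

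\begin{algorithm}[H]
\caption{Observed Distribution $D_M$}\label{alg}
\begin{algorithmic}
\Function{Sample}{Tensor $M$, Parameters $q,\epsilon,\kappa$}
\State Draw $s_1,\dots,s_m$ independently from $\cN(0,I_d)$.
\State Let $\Gamma=\kappa^{-1}I+(1-\kappa^{-1})\,\dfrac\alpha m\displaystyle\sum_{i=1}^m\Sigma_{s_i}$.
\State \Return $x\sim\cN(0,\Gamma)$.
\EndFunction
\end{algorithmic}
\end{algorithm}

If $M$ is planted, the clean distribution $P_M$ is defined by the same procedure, except that each $s_i$ has density $\omega(\ip su)^q/\alpha$ relative to $\cN(0,I_d)$. This distribution depends on $u$ and is used only in the analysis.

The idea is as follows. For every direction $f$, the heavy tail of $\rho_f(s)$ comes from the single coordinate $\ip su$, so one cutoff controls all directions at once. Within the cutoff, this coordinate contributes a factor of at most $e^{b^2/2}$. The probability of exceeding the cutoff is only of order $e^{-b^2/2}/b$. The spare factor $1/b$ leaves room to take $m$ large enough that $f^\top\Gamma f$ concentrates under $P_M$, yet small enough that usually none of the $s_i$ exceeds the cutoff. Finally, the polynomial $(\psi^\top z)^k$ gets almost all of its variance from beyond the cutoff, so its variance under $P_M$ is small.

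\section{Theoretical Preliminaries}\label{sec:prelim}

\subsection{Guarantees of the Reduction}

The following theorem does not rely on any hardness assumption.

\begin{theorem}\label{thm:red}
Let the parameters be as in~\eqref{eq:par} and~\eqref{eq:dim}.
\begin{enumerate}
\item[(i)] If $M$ is $\eta$-null, then $D_M\in\cP$, and its covariance is at least $(1-\epsilon)I$.
\item[(ii)] If $M$ is $\eta$-planted, then $P_M\in\cP$, and its covariance satisfies $\lambda_{\min}(\Sigma)\le(1+\epsilon)/\kappa$. Moreover,
\[
D_M=(1-\epsilon)P_M+\epsilon Q\ \text{ for some }Q,\qquad\text{and}\qquad\KL(D_M\,\|\,P_M)\le\epsilon.
\]
\item[(iii)] Given $M$, one can sample within total variation distance $1/100$ of $D_M^{\otimes n}$ in time $n^{O(1)}\exp(O(d^{3/4}\log d))$.
\end{enumerate}
\end{theorem}

The proof rests on the five lemmas below.

\subsection{General Analysis of the Statistic $X$}

The first lemma says that no polynomial can move $X$ far in a direction where the tensor is small.

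\begin{lemma}\label{lem:mgf}
If $\|f\|=1$ and $\|M(w)\|\le\eta$, then $\E_{\mu_f}e^{t\ip wX}\le e^{2t+t^2/r}$ for $0\le t\le k/2$.
\end{lemma}

The second lemma turns bounds in fixed directions into a bound on a likelihood ratio. It lets us work from the operator norms $\|M(w)\|$ alone, with no certificate that they are small.

\begin{lemma}\label{lem:rep}
Let $Y$ be a random vector in $\R^d$ with $\|Y\|\le20d^{1/4}$ and
\begin{equation}\label{eq:dif}
\E e^{t\ip wY}\le e^{r+2t+t^2/r}\qquad\text{for all }\|w\|=1\text{ and }0\le t\le k/2 .
\end{equation}
Let $\Lambda(s)=\E_Y\,e^{a\ip sY-a^2\|Y\|^2/2}$. Then $\E_{s\sim\cN(0,I_d)}[\Lambda(s)^j]\le3$ for all integers $2\le j\le q$.
\end{lemma}

\begin{lemma}\label{lem:star}
Let $M$ be $\eta$-planted, and let $f_\star(z)=(\psi^\top z)^k/\sqrt{k!}$. Then $\|f_\star\|=1$ and $\mu_{f_\star}(\ip uy<2b)\le6e^{-r}$.
\end{lemma}

\subsection{General Analysis of the Cutoff and the Average}

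\begin{lemma}\label{lem:cut}
For $\tau\in\R$, let $t=\min\{(|\tau|-b)_+,\sqrt{2\log\kappa}\}$ and $h(\tau)=e^{-t^2/2}\in[\kappa^{-1},1]$. Then:
\begin{enumerate}
\item[(a)] $\omega(\zeta)e^{\tau\zeta-\tau^2/2}\le e^{b^2/2}h(\tau)$ for all $\zeta\in\R$.
\item[(b)] $\E\,\omega(\tau+N)\le h(\tau)$. If $|\tau|\ge2b$, then also $\E\,\omega(\tau+N)\le e^{-b^2/2}$.
\item[(c)] $h(\tau)\le7L\,\E[\omega(\tau+N)^q]+\kappa^{-1}$.
\item[(d)] The number $\ell=-q\,\E\log\omega(N)$ satisfies $m\ell\le\epsilon$, and $\alpha^m\ge1-\epsilon$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $U_1,\dots,U_m\ge0$ be i.i.d.\ with mean one and $\E U_i^j\le B^{j-1}$ for $2\le j\le q$. Then $\E(\frac1m\sum_iU_i)^j\le1+\epsilon$ for $j\le q$.
\end{lemma}

\section{Consequences for Estimation under the $\epsilon$-Contaminated Model}\label{sec:huber}

Let $c=\gamma/10$, with $\gamma$ as in Hypothesis~\ref{hyp}. We call $(q,\epsilon,\kappa)$ \emph{admissible} if they are efficiently computable functions of $p$ such that, for large $p$,
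\[
q\le(\log p)^c,\qquad \epsilon\ge(\log p)^{-c},\qquad \kappa\le\exp\big((\log p)^c\big).
\]
All constant choices are admissible. We call an estimator \emph{fast} if its sample size and running time are at most $\exp((\log p)^{1+c})$ for large $p$. This includes every estimator with polynomial sample size and running time.

\begin{theorem}[Hardness under Contamination]\label{thm:huber}
Assume Hypothesis~\ref{hyp}, let $(q,\epsilon,\kappa)$ be admissible, and fix one of the tasks (H), (P) and (R). No fast estimator solves this task in Huber's model with probability at least $3/4$ for all large $p$, all $P\in\cP_p(q,\epsilon,\kappa)$ and all $Q$.
\end{theorem}

The theorem is sharp as $\epsilon\to0$. The best error that fast estimators can guarantee in (H) is within $\epsilon$ of $\frac12(1-\kappa^{-1})$. The best factor in (P) and (R) lies between $(1-8\sqrt\epsilon)\kappa$ and $\kappa$.

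\paragraph{Comparison with Robust Gradient Descent.} When $\kappa=2$, the least-squares risk is well conditioned and its gradient at any given point is easy to estimate. Its Hessian still cannot be estimated nontrivially. When $\kappa$ is large, a natural way to remove the condition number from the guarantee of~\cite{PSBR} is to whiten the covariates first, or equivalently to take Newton steps. By the result for (P), no fast whitening procedure can guarantee even a one percent reduction in $\kappa$ once $\epsilon$ is small.

\section{Consequences for Heavy-Tailed Estimation}\label{sec:heavy}

Theorem~\ref{thm:red} places $D_M$ within relative entropy $\epsilon$ of $P_M$. An estimator that is very reliable on samples from $P_M$ must therefore also work on samples from $D_M$.

\begin{theorem}[Hardness under Heavy Tails]\label{thm:heavy}
Assume Hypothesis~\ref{hyp}, let $(q,\epsilon,\kappa)$ be admissible, and fix one of the tasks (H), (P) and (R). Suppose that $\log(1/\delta)\ge4\epsilon n+3$. No fast estimator solves this task from $n$ uncontaminated samples with probability at least $1-\delta$ for all large $p$ and all $P\in\cP_p(q,\epsilon,\kappa)$.
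\end{theorem}

\begin{corollary}[No Efficient Sub-Gaussian Covariance Estimator]\label{cor:subg}
Assume Hypothesis~\ref{hyp}, and fix constants $q\ge2$ and $C\ge1$. No estimator running in time polynomial in $n$, $p$ and $\log(1/\delta)$ guarantees
\[
\|\widehat\Sigma-\Sigma\|\le C\sqrt{\frac{p^C+\log(1/\delta)}{n}}
\]
with probability at least $1-\delta$, for all $n,p,\delta$ and all $P\in\cP_p(q,1/100,2)$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Under bounded moments, robust gradient estimation is tractable and, given Hypothesis~\ref{hyp}, robust Hessian estimation is not. This gives a complexity-theoretic reason to build robust estimators from gradients, as~\cite{PSBR} do.

Several questions remain open. Our lower bound is quasi-polynomial and rests on an average-case hypothesis. Since Theorem~\ref{thm:red} applies to every null or planted tensor, worst-case subexponential hardness of that promise problem would transfer directly. Our distributions have controlled moments only up to order $(\log p)^c$, while sub-Gaussian distributions are tractable~\cite{DHPT}, so sub-exponential distributions are not covered.

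Finally, we do not prove that ordinary least-squares regression is hard when $\epsilon\kappa$ is large. We rule out preconditioning and orthogonal regression, but our reduction does not supply a response variable that is correlated with the hidden direction $f_\star$.

\appendix

\section{Proofs of Lemmas~\ref{lem:mgf}--\ref{lem:avg}}

Since $b\le1/\eta\le d^{1/4}$, the parameter choices give
\begin{equation}\label{eq:ineq}
r^2=d,\qquad k^2=rd,\qquad k\ge6r,\qquad r\ge b^2,\qquad b\ge\log(\kappa/\epsilon),\qquad 2\kappa\le e^r .
\end{equation}
The unit sphere of $\R^d$ has a $1/2$-net of size at most $5^d$. Hence, for any random vector $S\in\R^d$ and any $t\ge0$,
\begin{equation}\label{eq:net}
\E e^{t\|S\|/2}\le5^d\sup_{\|w\|=1}\E e^{t\ip wS}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mgf}}

Let $A=tM(w)/(\eta k)$. Then $t\ip wX=z^*Az-\tr A$, with $\|A\|\le t/k\le1/2$ and $\|A\|_F^2\le dt^2/k^2=t^2/r$. Put $R=(I-A)^{-1/2}$. The substitution $z\mapsto Rz$ in the Gaussian integral gives
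\[
\E_{\mu_f}e^{z^*Az}=\det(I-A)^{-1}\,\|f\circ R\|^2 .
\]
The Gaussian is unitarily invariant, so we may work in an eigenbasis of $A$. There the monomials are orthogonal, and composition with $R$ scales each of them by at most $(1-\|A\|)^{-k/2}$. Therefore
\[
\|f\circ R\|^2\le(1-\|A\|)^{-k}\le e^{2k\|A\|}\le e^{2t}.
\]
Also $-\log(1-\lambda)-\lambda\le\lambda^2$ for $|\lambda|\le1/2$, so $e^{-\tr A}\det(I-A)^{-1}\le e^{\|A\|_F^2}\le e^{t^2/r}$. \qed

\subsection{Proof of Lemma~\ref{lem:rep}}

Let $Y',Y_1,Y_2,\dots$ be independent copies of $Y$. We first show that
\begin{equation}\label{eq:two}
F:=\E e^{\ip Y{Y'}/60}\le e^3 .
\end{equation}
Put $S=Y_1+\dots+Y_r$. By~\eqref{eq:net} and~\eqref{eq:dif} with $t=r$,
\begin{equation}\label{eq:S}
\E e^{r\|S\|/2}\le5^d(e^{4r})^r\le e^{6d}.
\end{equation}
We have $\|S\|\le20rd^{1/4}=20k$. Thus, conditionally on $S$, we may apply~\eqref{eq:dif} with $t=\|S\|/60$. By Jensen's inequality,
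\[
F^r\le\E_Y\Big[\big(\E_{Y'}e^{\ip Y{Y'}/60}\big)^r\Big]=\E e^{\ip YS/60}
\le e^r\,\E\exp\Big(\frac{\|S\|}{30}+\frac{\|S\|^2}{3600r}\Big).
\]
If $\|S\|\le24r$, the exponent inside the last expectation is at most $0.96r$. Otherwise it is at most
\[
\Big(\frac1{30}+\frac{d^{1/4}}{180}\Big)\|S\|\le\frac{r\|S\|}4\le\frac{r\|S\|}2-6d .
\]
With~\eqref{eq:S} we get $F^r\le e^r(e^r+1)\le e^{3r}$, which proves~\eqref{eq:two}.

Now integrate over $s$, and then use convexity of the exponential:
\[
\E[\Lambda(s)^j]=\E\exp\Big(a^2\sum_{1\le i<i'\le j}\ip{Y_i}{Y_{i'}}\Big)\le\E\exp\Big(a^2\tbinom j2\ip Y{Y'}\Big).
\]
Since $60a^2\binom j2\le0.3$, Jensen's inequality and~\eqref{eq:two} bound the right side by $e^{0.9}\le3$. \qed

\subsection{Proof of Lemma~\ref{lem:star}}

Under the Gaussian measure, $G=|\psi^\top z|^2$ is a standard exponential variable. Hence $\|f_\star\|=1$, and under $\mu_{f_\star}$ the variable $G$ is $\mathrm{Gamma}(k+1,1)$. All probabilities below refer to $\mu_{f_\star}$. Write
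\[
X=\frac{G-1}{\eta k}\,u+X^0,
\]
where $X^0$ is the statistic of the $\eta$-null tensor $w\mapsto M(w)-\ip wu\psi\psi^\top$. We apply Markov's inequality three times.
\begin{itemize}
\item We have $\E e^{-G}=2^{-k-1}$ and $\E e^{G/2}=2^{k+1}$. So $k/2\le G-1\le2k$, except with probability at most $4e^{-k/6}\le4e^{-r}$.
\item By Lemma~\ref{lem:mgf} with $t=r$, we have $\ip u{X^0}\ge-4$, except with probability at most $e^{-r}$.
\item By Lemma~\ref{lem:mgf} and~\eqref{eq:net} with $t=k/2$, we have $\E e^{k\|X^0\|/4}\le5^de^{k+d/4}\le e^{3d}$. So $\|X^0\|\le16d^{1/4}$, except with probability at most $e^{-d}$.
\end{itemize}
When all three events hold, $\|X\|\le2/\eta+16d^{1/4}\le18d^{1/4}$, so $y=aX$. Then $\ip uy\ge a/(2\eta)-4a=3b-4a\ge2b$. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

By symmetry, assume $\tau\ge0$. Note that $t\le b$. Let $\xi=(|\zeta|-b)_+$, so that $(\zeta^2-b^2)_+\ge2b\xi$.

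\paragraph{Part (a).} We have $|\zeta-\tau|\ge(t-\xi)_+$ and $(t-\xi)_+^2\ge t^2-2t\xi$. The logarithm of the left side is therefore
\[
\frac{\zeta^2}2-(\zeta^2-b^2)_+-\frac{(\zeta-\tau)^2}2\le\frac{b^2}2-b\xi-\frac{t^2}2+t\xi\le\frac{b^2}2-\frac{t^2}2 .
\]

\paragraph{Part (b).} The case $t=0$ is trivial. Suppose that $0<t'\le b$ and $\tau\ge b+t'$. Since $\omega(\zeta)\le e^{-t'\xi}\le e^{-t'(\zeta-b)}$, we get $\E\,\omega(\tau+N)\le\E e^{-t'(t'+N)}=e^{-t'^2/2}$. Take $t'=t$ for the first claim and $t'=b$ for the second.

\paragraph{Part (c).} If $t=\sqrt{2\log\kappa}$, then $h(\tau)=\kappa^{-1}$. Otherwise $t=(\tau-b)_+$ and $1+t\le L$. Since $\omega=1$ on $[-b,b]$ and $b\ge1$,
\[
\E[\omega(\tau+N)^q]\ge\Pr\Big(t\le-N\le t+\frac1{1+t}\Big)\ge\frac{e^{-t^2/2-1}}{\sqrt{2\pi}\,(1+t)}\ge\frac{h(\tau)}{7L}.
\]

\paragraph{Part (d).} Let $\phi$ be the standard normal density. Two applications of $\Pr(N>\zeta)\le\phi(\zeta)/\zeta$ give
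\[
\E(N^2-b^2)_+=\int_b^\infty2\zeta\Pr(|N|>\zeta)\,d\zeta\le4\Pr(N>b)\le\frac{2e^{-b^2/2}}b .
\]
Since $m\le2q^2B/\epsilon$, it follows that $m\ell\le900q^3L^2/(\epsilon b)=\epsilon$. By Jensen's inequality, $\alpha^m\ge e^{-m\ell}\ge1-\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}

Let $i_1,\dots,i_j$ be independent uniform indices in $\{1,\dots,m\}$. Let $J$ count the positions whose index has appeared earlier in the sequence. Then
\[
\E\Big(\frac1m\sum_iU_i\Big)^j=\E[U_{i_1}\cdots U_{i_j}]\le\E B^J .
\]
Given the first $l$ indices, the next one is a repeat with probability at most $l/m$. Therefore
\[
\E B^J\le\prod_{l=0}^{j-1}\Big(1+\frac{lB}m\Big)\le e^{q^2B/(2m)}\le e^{\epsilon/2}\le1+\epsilon .
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:red}}

Both $D_M$ and $P_M$ are mixtures of centered Gaussians, so they are symmetric. Fix a unit vector $f$. Let $\sigma_f^2$ be the variance of $\ip xf$ under the distribution being considered, and set
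\[
U_i=\frac{\kappa^{-1}+(1-\kappa^{-1})\,\alpha\rho_f(s_i)}{\sigma_f^2}.
\]
These variables are i.i.d.\ with mean one, and
\[
\E\ip xf^{2j}=(2j-1)!!\;\sigma_f^{2j}\;\E\Big(\frac1m\sum_iU_i\Big)^j .
\]
By Lemma~\ref{lem:avg}, the moment condition~\eqref{eq:mom} follows once we show that $\E U_i^j\le B^{j-1}$ for $2\le j\le q$. Below, $\E_s$ always refers to $s\sim\cN(0,I_d)$.

\subsection{The null case}

Since $\E_s\Sigma_s=I$, the covariance of $D_M$ is $(\kappa^{-1}+(1-\kappa^{-1})\alpha)I$. By Lemma~\ref{lem:cut}(d), it lies between $(1-\epsilon)I$ and $I$.

Let $Y=y/a$ with $z\sim\mu_f$. Since $Y$ is either $X$ or $0$, we have $e^{t\ip wY}\le1+e^{t\ip wX}$, so Lemma~\ref{lem:mgf} gives~\eqref{eq:dif}. Lemma~\ref{lem:rep} then gives $\E_s[\rho_f^j]\le3$. Each $U_i$ is a convex combination of $1$ and $\rho_f(s_i)$, so $\E U_i^j\le3\le B^{j-1}$. This proves (i).

\subsection{The planted case}

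Write $s=\zeta u+s_\perp$ and $y=\tau u+y_\perp$, with $s_\perp$ and $y_\perp$ orthogonal to $u$. Then
\begin{equation}\label{eq:fac}
\rho_f(s)=\E_{\mu_f}\Big[e^{\tau\zeta-\tau^2/2}\;e^{\ip{s_\perp}{y_\perp}-\|y_\perp\|^2/2}\Big].
\end{equation}

\paragraph{Contamination.} The law of $(s_1,\dots,s_m)$ under $P_M$ has density $\alpha^{-m}\prod_i\omega(\ip{s_i}u)^q\le\alpha^{-m}$ relative to its law under $D_M$. The conditional law of $x$ is the same in both cases. By Lemma~\ref{lem:cut}(d), we get $D_M\ge\alpha^mP_M\ge(1-\epsilon)P_M$ as measures, which gives the mixture representation. By data processing, $\KL(D_M\|P_M)\le m(\ell+\log\alpha)\le\epsilon$.

\paragraph{Covariance.} Under $P_M$ we have $\sigma_f^2=\kappa^{-1}+(1-\kappa^{-1})v_f$, where by~\eqref{eq:fac}
\[
v_f=\E_s[\omega(\zeta)^q\rho_f(s)]=\E_{\mu_f}\E_N[\omega(\tau+N)^q]\in[0,1].
\]
Hence $\kappa^{-1}I\preceq\Sigma\preceq I$, and $\sigma_f^2\ge\max\{\kappa^{-1},v_f\}$. By Lemma~\ref{lem:star}, Lemma~\ref{lem:cut}(b) and~\eqref{eq:ineq},
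\[
v_{f_\star}\le e^{-b^2/2}+6e^{-r}\le e^{-b}\le\epsilon/\kappa .
\]
Thus $\lambda_{\min}(\Sigma)\le(1+\epsilon)/\kappa$.

\paragraph{Bounded moments.} Let $H=\E_{\mu_f}h(\tau)$. By Lemma~\ref{lem:cut}(c),
\[
\kappa^{-1}\le H\le7Lv_f+\kappa^{-1}\le8L\sigma_f^2 .
\]
Let $\nu$ be the probability measure with density $h(\tau)/H\le\kappa$ relative to $\mu_f$, and let $Y=y_\perp/a$ with $z\sim\nu$. For a unit vector $w$, let $w_\perp$ be its component orthogonal to $u$. Since $M$ is planted, $\|M(w_\perp)\|\le\eta$. For $0\le t\le k/2$, Lemma~\ref{lem:mgf} gives
\[
\E_\nu e^{t\ip wY}\le\kappa\big(1+\E_{\mu_f}e^{t\ip{w_\perp}X}\big)\le2\kappa\,e^{2t+t^2/r}\le e^{r+2t+t^2/r}.
\]
So Lemma~\ref{lem:rep} applies to $Y$, and the associated function $\Lambda$ depends only on $s_\perp$. Inserting parts (a) and (b) of Lemma~\ref{lem:cut} into~\eqref{eq:fac} yields
\[
\omega(\zeta)\rho_f(s)\le e^{b^2/2}H\Lambda(s_\perp),\qquad
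\E_\zeta[\omega(\zeta)\rho_f(s)]\le H\Lambda(s_\perp).
\]
Let $2\le j\le q$. Using the first bound on $j-1$ factors and the second on the remaining factor, we get
\begin{align*}
\E_{P_M}\big[(\alpha\rho_f(s_i))^j\big]
&=\alpha^{j-1}\,\E_s[\omega(\zeta)^q\rho_f(s)^j]\le\E_s\big[(\omega(\zeta)\rho_f(s))^j\big]\\
&\le e^{(j-1)b^2/2}H^j\,\E_s[\Lambda^j]\le3e^{(j-1)b^2/2}(8L\sigma_f^2)^j .
\end{align*}
By Minkowski's inequality,
\[
(\E U_i^j)^{1/j}\le1+8\sqrt3\,L\,e^{(1-1/j)b^2/2}\le15L\,e^{(1-1/j)b^2/2}.
\]
Since $j\le2(j-1)$, this gives $\E U_i^j\le B^{j-1}$ and proves (ii).

\subsection{Sampling}

In Algorithm~\ref{alg}, replace each $\Sigma_s$ by the average of the integrand in~\eqref{eq:Sig} over $N_0$ independent draws of $z$. Call the resulting matrix $\Gamma'$. Like $\Gamma$, it is at least $\kappa^{-1}I$.

We have $\|y\|^2\le400a^2r\le r$ and $\|\Pi(z)\|_F\le\tr\Pi(z)=2\|z\|^{2k}/k!$. Also $\E\|z\|^{4k}=\prod_{i=0}^{2k-1}(d+i)\le(3d)^{2k}$. Hence
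\[
\E_s\E_z\big\|e^{\ip sy-\|y\|^2/2}\Pi(z)\big\|_F^2=\E_z\big[e^{\|y\|^2}\|\Pi(z)\|_F^2\big]\le V:=4e^r(3d)^{2k},
\]
and so $\E\|\Gamma'-\Gamma\|_F\le\sqrt{V/N_0}$.

By~\cite[Theorem~1.1]{DMR}, the total variation distance between $\cN(0,\Gamma)$ and $\cN(0,\Gamma')$ is at most
\[
\tfrac32\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|_F\le\tfrac32\kappa\|\Gamma'-\Gamma\|_F .
\]
With $N_0=\lceil(150n\kappa)^2V\rceil$, the total distance over $n$ samples is at most $1/100$. The running time is polynomial in $n$, $m$, $p$, $\kappa$ and $V$, and the last four are $\exp(O(d^{3/4}\log d))$. This proves (iii). \qed

\section{Proofs of Theorems~\ref{thm:huber} and~\ref{thm:heavy}}

Given a fast estimator for one of the three tasks, we solve tensor PCA.

\paragraph{From the tensor to samples.} Let $T$ be an instance of side $d_0$, with $\beta=d_0^{1/2+\gamma}$ and slices $T_i$. Set $M_i=(T_i+T_i^\top)/(2\beta)$. By the Sudakov--Fernique inequality, the maximum of $\ip W{w_1\otimes w_2\otimes w_3}$ over unit vectors has mean at most $3\sqrt{d_0}$. By Gaussian concentration, it is at most $4\sqrt{d_0}$ with probability at least $1-e^{-d_0/2}$. On this event, $M$ is $4d_0^{-\gamma}$-null if $T=W$. Otherwise it is $4d_0^{-\gamma}$-planted with $u=\psi=v$.

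Pad $M$ with zeros so that its side is the least fourth power $d\ge d_0$. This preserves both properties, and $d\le16d_0$. Define $p$ by~\eqref{eq:dim}, and take the values of $q,\epsilon,\kappa$ at this $p$. By admissibility,
\[
\frac1\eta=\frac{54000\,q^4L^2}{\epsilon^2}=O\big((\log p)^{7c}\big)=O\big(d_0^{0.7\gamma}\big).
\]
For large $d_0$ we therefore have $4d_0^{-\gamma}\le\eta$ and $d\ge\eta^{-4}$, so Theorem~\ref{thm:red} applies. Let $P=D_M$ in the null case and $P=P_M$ in the planted case, and let $\Sigma$ be the covariance of $P$. We analyze exact samples from $D_M$, and account for the sampling error at the end.

\paragraph{The estimator succeeds on $D_M$.} We claim that, on samples from $D_M$, the estimator solves its task for $P$ with probability at least $3/4$. In Huber's model this is immediate from Theorem~\ref{thm:red}. In the heavy-tailed model it is immediate in the null case, since $\delta\le e^{-3}$.

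In the remaining case, let $\mathcal E$ be the event that the estimator fails, and include its random seed in the sample space. Data processing gives $\KL(\mu\|\mu')\ge\mu(\mathcal E)\log(1/\mu'(\mathcal E))-\log2$ for any two probability measures $\mu,\mu'$. Since $P_M^{\otimes n}(\mathcal E)\le\delta$, we obtain
\[
D_M^{\otimes n}(\mathcal E)\le\frac{n\epsilon+\log2}{\log(1/\delta)}\le\frac14 .
\]

\paragraph{Task (H).} In the null case $\lambda_{\min}(\Sigma)\ge1-\epsilon$, so a correct output has $\lambda_{\min}(\widehat\Sigma)\ge\frac12(1+\kappa^{-1})$. In the planted case $\lambda_{\min}(\Sigma)\le(1+\epsilon)/\kappa$, so a correct output has
\[
\lambda_{\min}(\widehat\Sigma)\le\tfrac12(1+\kappa^{-1})-\epsilon(1-\kappa^{-1}).
\]
The smallest eigenvalue of $\widehat\Sigma$ thus distinguishes the two cases.

\paragraph{Task (R).} If the output is not feasible, declare the null case. Otherwise consider
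\[
\Psi=\E_{D_M}\min\{x^\top\widehat\Theta x,\;\epsilon^{-1/2}\}.
\]
In the null case, \eqref{eq:mom} and convexity give $\E(x^\top\widehat\Theta x)^2\le6$. Since $(A-t)_+\le A^2/(4t)$ for $t>0$, every feasible $\widehat\Theta$ satisfies
\[
\Psi\ge1-\epsilon-\tfrac32\sqrt\epsilon\ge1-3\sqrt\epsilon .
\]
In the planted case, a correct output has $\E_P[x^\top\widehat\Theta x]\le(1-8\sqrt\epsilon)(1+\epsilon)\le1-7\sqrt\epsilon$. The mixture representation of $D_M$ then gives $\Psi\le1-6\sqrt\epsilon$. By Hoeffding's inequality, $O(\epsilon^{-2})$ fresh samples estimate $\Psi$ to within $\sqrt\epsilon$ with probability at least $0.99$. This distinguishes the two cases.

\paragraph{Task (P).} Let $\widehat\theta$ and $\theta_0$ be unit eigenvectors for the smallest eigenvalues of the output $A$ and of $\Sigma$, respectively. The condition number of $A^{-1/2}\Sigma A^{-1/2}$ is at least
\[
\frac{\widehat\theta^\top\Sigma\widehat\theta}{\widehat\theta^\top A\widehat\theta}\cdot\frac{\theta_0^\top A\theta_0}{\theta_0^\top\Sigma\theta_0}\ge\frac{\widehat\theta^\top\Sigma\widehat\theta}{\lambda_{\min}(\Sigma)} .
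\]
So if $A$ solves (P), then $\widehat\Theta=\widehat\theta\,\widehat\theta^\top$ solves (R), and the previous test applies.

\paragraph{Conclusion.} Under either hypothesis on $T$, the error probability is at most $1/4+0.01+0.01+e^{-d_0/2}<1/3$, including the sampling error. By Theorem~\ref{thm:red}(iii), the logarithm of the running time is $O((d_0^{3/4}\log d_0)^{1+c})=o(d_0^{3/4+\gamma})$. This contradicts Hypothesis~\ref{hyp}. \qed

\section{Proof of Corollary~\ref{cor:subg}}

Choose a rational constant $0<\epsilon\le1/100$ with $C\sqrt{6\epsilon}\le1/4-\epsilon$. Set $n=p^{\lceil C\rceil+1}$ and $\log(1/\delta)=5\epsilon n$. For large $p$, the assumed estimator is fast and has error at most $C\sqrt{6\epsilon}$ with probability at least $1-\delta$. It therefore solves (H) over $\cP_p(q,\epsilon,2)\subseteq\cP_p(q,1/100,2)$. This contradicts Theorem~\ref{thm:heavy}. \qed

\section{Proof of Proposition~\ref{prop:stat}}

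The slabs $\{x:\ip x\theta^2\le t\}$ form a class of VC dimension $O(p)$. With probability at least $1-\delta$, the empirical measure of every slab is therefore within $\epsilon$ of its probability under $(1-\epsilon)P+\epsilon Q$, and so within $2\epsilon$ of its probability under $P$. Output the covariance $\widehat\Sigma$ of any $P'\in\cP$ that is within $2\epsilon$ of the empirical measure on all slabs.

Fix $\theta\ne0$, and let $A$ and $A'$ be distributed as $\ip x\theta^2$ under $P$ and $P'$. Their distribution functions differ by at most $4\epsilon$, and $\E A^2\le6(\E A)^2$. For $t=\E A/\sqrt\epsilon$,
\[
\E A'\ge\E\min\{A,t\}-4\epsilon t\ge\E A-\frac{\E A^2}{4t}-4\epsilon t\ge(1-6\sqrt\epsilon)\,\E A .
\]
Exchanging $P$ and $P'$ gives the other inequality. \qed

\end{document}
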